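# INTEGRAL MEAN VALUE THEOREMS FOR CORRESPONDENCES AND THEIR CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed graph and let $d_F$ be the Euclidean distance to this graph. The coderivative bound in Penot's mean value theorem amounts, locally, to a bound on $\kappa=|\nabla_xd_F|/|\nabla_yd_F|$. We show that the weaker assumption $\kappa\in L^p_{\rm loc}$ forces lower semicontinuity if and only if $p>n+2m-2$, and we find the optimal Hölder exponent in that range.

*Key words and phrases.* Coderivative, correspondence, distance function, Hölder property, Lorentz space, mean value theorem, proximal normal.

## 1. Introduction

A uniform bound on the coderivatives of a closed multimapping yields a Lipschitz estimate. For the finite dimensional criterion, see Mordukhovich [10] and [13, Theorem 9.40]; for its history and refinements, see [7], [11]. Penot [12, Theorem 3.1] gave a quantitative version in terms of normal sprouts, whose main examples are subdifferentials of distance functions. Criteria are also known for Hölder and more general behavior ([1], [5], [6]). These criteria impose an inequality at every point of some region.

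For functions, uniform bounds are far from necessary. By Morrey's inequality, a function on $\mathbb R^n$ whose weak gradient lies in $L^p$, $p>n$, is Hölder continuous. Continuity persists when the gradient lies in the Lorentz space $L^{n,1}$ ([14], [8]). Sobolev and Campanato theories exist for mappings with a fixed finite number of values ([3], [9]). We know of no such result for arbitrary closed multimappings. Integrating the norm of the coderivative over the domain gives nothing: if $F(0)=[0,1]$ and $F(x)=\{0\}$ for $x\ne0$, this norm vanishes for almost every $x$.

The distance function supplies a suitable measure. Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be closed, all norms being Euclidean. Almost every point $z$ outside the graph determines a proximal normal $\nabla d_F(z)$, with slope $\kappa(z)=|\nabla_xd_F(z)|/|\nabla_yd_F(z)|$. Locally, Penot's hypothesis for proximal normals says exactly that $\kappa\in L^\infty$. We determine how far this can be weakened:

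- If $p>n+2m-2$ and $\kappa\in L^p_{\rm loc}$, then $F$ is pseudo-Hölder of order
$$\gamma(p):=\frac{p-n-2m+2}{p-m+2},$$
and this order is optimal.
- If $p\le n+2m-2$, then $\kappa\in L^p_{\rm loc}$ does not imply lower semicontinuity, even when the values of $F$ are nonempty compact segments.

Thus, in contrast with Morrey's inequality, the threshold depends on the dimension of the range, and each additional dimension counts twice.

Section 2 introduces the tools. In Section 3 we estimate the modulus of continuity of $F$ by means of the distribution function of $\kappa$. We also show that Penot's rate $c$ survives, up to an additive error, when $\kappa$ exceeds $c$ on a small set and its distribution function satisfies an integral condition. In Section 4 we prove that our modulus is optimal up to a constant factor for every majorant $v$ of the distribution function such that $s^mv(s)$ is nonincreasing. Section 5 contains comparisons and questions.

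## 2. Proximal normals and their slopes

Throughout, $X=\mathbb R^n$, $Y=\mathbb R^m$ and $X\times Y$ carry their Euclidean norms, $n,m\ge1$, and
$$N:=n+m,\qquad p^*:=n+2m-2 .$$
Balls $B(x,r)$ are closed, and $B(V,\beta):=V+B(0,\beta)$. Lebesgue measure in $\mathbb R^k$ is $\mathcal L^k$, and $\pi_k$ is the measure of the unit ball. The excess of a set $A$ over a set $A'$ is $e(A,A'):=\sup_{y\in A}d(y,A')$, with $e(\emptyset,A')=0$.

A multimapping $F:X\rightrightarrows Y$ is identified with its graph, which is always assumed nonempty and closed. It is *lower semicontinuous* if $d(y_0,F(x))\to0$ as $x\to x_0$, for each $(x_0,y_0)\in F$. It is *pseudo-Hölder of order $\gamma$* around $(x_0,y_0)\in F$ if
$$e(F(x)\cap V,F(x'))\le C|x-x'|^\gamma$$
for some $C$, some neighborhood $V$ of $y_0$ and all $x,x'$ near $x_0$.

For $z\notin F$ let $\mathcal N(z)$ be the nonempty set of unit vectors $\nu=(\nu_X,\nu_Y)=(z-\bar z)/d_F(z)$, where $\bar z$ is a point of $F$ nearest to $z$. Such a $\nu$ belongs to the proximal sprout of [12] at $\bar z$. Since $d_F(z+h)\le|z+h-\bar z|$, concavity of the square root gives the classical inequality
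$$d_F(z+h)\le d_F(z)+\langle\nu,h\rangle+\frac{|h|^2}{2d_F(z)}\qquad(\nu\in\mathcal N(z),\ h\in X\times Y).\tag{2.1}$$
Hence $\mathcal N(z)=\{\nabla d_F(z)\}$ when $d_F$ is differentiable at $z$. By Rademacher's theorem this holds for almost every $z\notin F$.

**Definition 2.1.** The *normal slope* of $F$ is the Borel function $\kappa:X\times Y\to[0,\infty]$ given by
$$\kappa(z):=|\nabla_xd_F(z)|\,/\,|\nabla_yd_F(z)|$$
if $z\notin F$ and $d_F$ is differentiable at $z$, and by $\kappa(z):=0$ otherwise. Given an open set $W\subset X\times Y$ and $s>0$, we put
$$\mu(s):=\mathcal L^N\{z\in W:\kappa(z)>s\},\qquad \mu_x(s):=\mathcal L^m\{y:(x,y)\in W,\ \kappa(x,y)>s\}.$$

Thus $\mu(s)=\int_X\mu_x(s)\,dx$.

The next two lemmas turn information at one point into information on a set of positive measure. The first uses an elementary form of the idea behind the Aleksandrov–Bakelman–Pucci estimate (see [2, Chapter 3]).

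**Lemma 2.1.** *Let $x\in X$, $\bar y\in Y$, $s\ge1$, $t>0$, and put $u:=d_F(x,\cdot)$, $\theta:=1/(8s)$, $r:=\theta t$. Suppose that*
$$u(y)\ge t\quad\text{and}\quad u(y)\ge u(\bar y)-\theta|y-\bar y|\qquad\forall y\in B(\bar y,2r).$$
*Then $\kappa(x,y)>s$ for every $y\in B(\bar y,r)$ such that $d_F$ is differentiable at $(x,y)$.*

*Proof.* Take $\bar\nu\in\mathcal N(x,\bar y)$. Comparing (2.1) with the second assumption near $\bar y$, we get $|\bar\nu_Y|\le\theta$. For $y\in B(\bar y,r)$, (2.1) then gives $u(y)\le u(\bar y)+\frac32\theta r$.

Let $\nu=\nabla d_F(x,y)$, and choose $h\in Y$ with $|h|=r$ and $\langle\nu_Y,h\rangle=-r|\nu_Y|$. By (2.1) again,
$$u(\bar y)-2\theta r\le u(y+h)\le u(y)-r|\nu_Y|+\tfrac12\theta r\le u(\bar y)+2\theta r-r|\nu_Y| .$$
So $|\nu_Y|\le4\theta=1/(2s)$. Since $|\nu|=1$, it follows that $\kappa(x,y)\ge\sqrt3\,s$. □

The computation with nearest points in the second lemma is of the kind used by Federer [4, Theorem 4.8].

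**Lemma 2.2.** *Let $c>0$ be such that $\mu(c)<\infty$. Put*
$$a:=\frac c{\sqrt{1+c^2}},\quad b:=\frac1{\sqrt{1+c^2}},\quad r_0:=\Big(\frac{4\cdot40^{N-1}\mu(c)}{\pi_{N-1}}\Big)^{1/N},\quad\varepsilon(t):=\Big(\frac{r_0}t\Big)^{\frac N{N-1}}.$$
*If $t=d_F(z)>0$ and $B(z,t)\subset W$, then every $\nu\in\mathcal N(z)$ satisfies*
$$|\nu_X|\le a+\varepsilon(t),\qquad|\nu_Y|\ge b-\varepsilon(t).$$

*Proof.* We may assume $\varepsilon(t)<1$. Choose $\eta$ with $\varepsilon(t)<40\eta<1$ and let $\bar z:=z-t\nu\in F$. Consider the cylinder formed by the points
$$w=\bar z+\sigma\nu+\xi,\qquad t/4\le\sigma\le t/2,\quad\xi\perp\nu,\quad|\xi|\le\eta t .$$
It lies in the interior of $B(z,t)$, hence in $W\setminus F$. Its measure is $\frac14\pi_{N-1}\eta^{N-1}t^N>\mu(c)$. So it contains a point $w$ at which $d_F$ is differentiable and $\kappa(w)\le c$. This means that $|\nabla_xd_F(w)|\le a$ and $|\nabla_yd_F(w)|\ge b$.

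Let $\bar z+q$ be the point of $F$ nearest to $w$. From $|\bar z+q-z|\ge t$ we get $2t\langle\nu,q\rangle\le|q|^2$. From $|\bar z+q-w|\le|\bar z-w|$ we then get
$$|q|^2\le2\sigma\langle\nu,q\rangle+2\langle\xi,q\rangle\le\tfrac12|q|^2+2|\xi||q| .$$
Thus $|q|\le4|\xi|$. As $\nabla d_F(w)$ is the unit vector in the direction of $\sigma\nu+\xi-q$,
$$|\nabla d_F(w)-\nu|\le2|\xi-q|/\sigma\le40\eta .$$
It remains to let $40\eta$ decrease to $\varepsilon(t)$. □

For the proximal coderivative, the hypothesis of [12] is that $|x^*|\le c|y^*|$ for all proximal normals $(x^*,y^*)$ to $F$ at points near a given $z_0\in F$. It clearly implies $\kappa\le c$ near $z_0$. Conversely, suppose $\kappa\le c$ almost everywhere on $W$, and let $\nu$ be a unit proximal normal at $\bar z\in F\cap W$. Lemma 2.2, applied to $z=\bar z+t\nu$ with $t$ small, gives $|\nu_X|\le c|\nu_Y|$. So the two conditions are locally equivalent.

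## 3. Mean value theorems under integral bounds

For a nonincreasing function $v$ with values in $[0,\infty]$, we set
$$J_v(\lambda):=\int_\lambda^\infty\big(s^{m-2}v(s)\big)^{1/N}ds,\qquad\omega_v(\delta):=\inf_{\lambda\ge1}\big(\lambda\delta+J_v(\lambda)\big).$$
If $J_v(\lambda)$ is finite for some $\lambda$, then $\omega_v$ is finite and nondecreasing, and $\omega_v(\delta)\to0$ as $\delta\to0$.

**Theorem 3.1.** *There is a constant $C$, depending only on $n$ and $m$, with the following property. Let $x_0\in X$, $\alpha,\beta>0$, let $V\subset Y$ be nonempty, and let $W$ be an open set containing $B(x_0,\alpha)\times B(V,\beta)$. Suppose $J_\mu(\lambda)<\infty$ for some $\lambda\ge1$. If $0<\rho\le\alpha/3$ and $C\omega_\mu(2\rho)<\beta$, then*
$$e(F(x)\cap V,F(x'))\le C\,\omega_\mu(|x-x'|)\qquad\forall x,x'\in B(x_0,\rho).$$

When $W=X\times Y$ one may take $V=Y$ and $\alpha,\beta$ arbitrarily large. This gives a global estimate for the Pompeiu–Hausdorff distance.

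**Corollary 3.1.** *Let $p>p^*$ and suppose $\mu(s)\le Ms^{-p}$ for $s\ge1$, as is the case when $\kappa\in L^p(W)$. Then $F$ is pseudo-Hölder of order $\gamma(p)$ around each point of $F\cap W$.*

Indeed, $q:=p-m+2$ exceeds $N$, and $\gamma(p)=1-N/q$. The choice $\lambda=\max\{1,(M\delta^{-N})^{1/q}\}$ gives
$$\omega_\mu(\delta)\le\delta+\frac q{q-N}\,M^{1/q}\delta^{\gamma(p)} .$$

At the critical exponent, note that $J_\mu(1)=\int_1^\infty(s^{p^*}\mu(s))^{1/N}ds/s$. For bounded $W$, this is finite exactly when $\kappa$ belongs to the Lorentz space $L^{p^*,\,p^*/N}(W)$.

**Corollary 3.2.** *If $\kappa$ belongs locally to $L^{p^*,\,p^*/N}$, then $F$ is lower semicontinuous.*

The second theorem keeps the exact Lipschitz rate. When $\mu(c)=0$ its error term vanishes, and it reduces to the local Euclidean form of Penot's estimate.

**Theorem 3.2.** *For each $c>0$ there is a constant $C$, depending only on $n,m,c$, with the following property. Suppose $\Delta:=\mu(c)^{1/N}+J_\mu(c)$ is finite. Let $(x,y)\in F$ and $x'\in X$ be such that $W$ contains the ball with center $(x,y)$ and radius $C(|x-x'|+\Delta)$. Then*
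$$d(y,F(x'))\le c\,|x-x'|+C\Delta .$$

Both proofs rest on the next lemma, which explains the exponent. Suppose $d_F(x,\cdot)$ has no local minimizer and its minimum over a growing ball decreases slowly. Then Lemma 2.1 applies at about $s^2$ well separated points. These are selected as in F. Riesz's rising sun lemma.

**Lemma 3.1.** *Suppose $J_\mu(\lambda)<\infty$ for some $\lambda$. Then almost every $x\in X$ has the following property. Let $s\ge1$, $t>0$ and $y_0\in Y$ satisfy*
$$\{x\}\times B(y_0,41st)\subset W,\qquad d_F(x,y_0)\le5t,\qquad d_F(x,\cdot)\ge t\ \text{ on }B(y_0,41st).$$
*Then $\mu_x(s)\ge32\cdot8^{-m}\pi_m\,s^{2-m}t^m$.*

*Proof.* Since $N\ge2$, the function $s^{-2/N}$ is not integrable at infinity. Hence there are $s_k\to\infty$ with $s_k^m\mu(s_k)\to0$. By Fatou's lemma and Fubini's theorem, almost every $x$ satisfies:

(i) $\liminf_k s_k^m\mu_x(s_k)=0$;

(ii) $d_F$ is differentiable at $(x,y)$ for almost every $y$.

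Fix such an $x$ and put $u:=d_F(x,\cdot)$. Then $u$ has no local minimizer $\bar y$ with $(x,\bar y)\in W\setminus F$. Otherwise Lemma 2.1 and (ii) would give $\mu_x(s_k)\ge\pi_m\big(u(\bar y)/(8s_k)\big)^m$ for all large $k$, contrary to (i).

Now let $s,t,y_0$ be as in the statement, and put $\theta:=1/(8s)$, $r:=\theta t$. For $0\le\rho\le41st$ define
$$g(\rho):=\min_{B(y_0,\rho)}u,\qquad G(\rho):=g(\rho)+\theta\rho .$$
The function $g$ is nonincreasing and Lipschitzian. Moreover $G(0)\le5t$ and $G(\rho)\ge t+\theta\rho$.

For each integer $j$ with $0\le j\le32s^2$, the level $l_j:=5t+2j\theta r$ lies in $[5t,6t]$. Let $\rho_j$ be the largest $\rho\in[0,41st]$ such that $G(\rho)\le l_j$. Then
$$\rho_j\le5t/\theta=40st,\qquad G(\rho_j)=l_j,\qquad G\ge l_j\ \text{ on }[\rho_j,41st].$$
Since $g$ is nonincreasing, $2\theta r=l_{j+1}-l_j\le\theta(\rho_{j+1}-\rho_j)$. So consecutive radii differ by at least $2r$.

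Let $\bar y_j$ minimize $u$ on $B(y_0,\rho_j)$. As there are no local minimizers, $|\bar y_j-y_0|=\rho_j$. Hence the balls $B(\bar y_j,r)$ have disjoint interiors. Also $B(\bar y_j,2r)\subset B(y_0,41st)$, because $2r\le st$. For $y\in B(y_0,41st)$ and $\rho:=\max\{\rho_j,|y-y_0|\}$ we have
$$u(y)\ge g(\rho)\ge g(\rho_j)-\theta(\rho-\rho_j)\ge u(\bar y_j)-\theta|y-\bar y_j| .$$
Thus Lemma 2.1 applies at each $\bar y_j$. There are more than $32s^2$ of these points, so $\mu_x(s)\ge32s^2\pi_mr^m$. □

An iteration of Lyusternik–Graves type now produces a point of the graph.

**Proposition 3.1.** *There is a constant $C_0$, depending only on $n$ and $m$, with the following property. Let $\lambda\ge1$ be such that $J_\mu(\lambda)<\infty$. Let $(x,y)\in X\times Y$, $\tau:=d_F(x,y)$ and $H:=C_0(\lambda\tau+J_\mu(\lambda))$. If $B(x,\tau)\times B(y,H)\subset W$, then $d(y,F(x))\le H$.*

*Proof.* We may assume $\tau>0$. Put
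$$K:=32\cdot8^{-m}\pi_m\pi_n,\qquad C_0:=41\max\{1,2K^{-1/N}\},$$
$$\psi(s):=\big(s^{m-2}\mu(s)/K\big)^{1/N},\qquad L(t):=\mathcal L^1\{s\ge\lambda:\psi(s)\ge t\}.$$
The function $L$ is finite and nonincreasing on $]0,\infty[$, and $\int_0^\infty L=K^{-1/N}J_\mu(\lambda)$.

Let $t_k:=2^{-k-2}\tau$ for $k\ge0$. The interval $[\lambda,2\lambda+L(t_k)]$ is longer than $L(t_k)$, so it contains some $s_k$ with $\psi(s_k)<t_k$. Since $t_kL(t_k)\le2\int_{t_{k+1}}^{t_k}L$, we have
$$\sum_{k\ge0}41s_kt_k\le41\big(\lambda\tau+2K^{-1/N}J_\mu(\lambda)\big)\le H.\tag{3.1}$$

Starting from $y_0:=y$, we construct points $y_k$ such that
$$d_F(x,y_k)\le4t_k,\qquad|y_{k+1}-y_k|\le41s_kt_k .$$
Suppose $y_0,\dots,y_k$ have been found. By (3.1), $B(x,t_k)\times B(y_k,41s_kt_k)\subset W$. If no suitable $y_{k+1}$ existed, we would have $d_F(x,\cdot)>2t_k$ on $B(y_k,41s_kt_k)$. Every $\xi\in B(x,t_k)$ would then satisfy $d_F(\xi,y_k)\le5t_k$, and $d_F(\xi,\cdot)\ge t_k$ on that ball. Integrating the conclusion of Lemma 3.1 over $\xi$ would give
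$$\mu(s_k)\ge Ks_k^{2-m}t_k^N,$$
which contradicts $\psi(s_k)<t_k$.

By (3.1), the sequence $(y_k)$ converges to a point of $B(y,H)$. This point belongs to $F(x)$ because $F$ is closed. □

PROOF OF THEOREM 3.1. Take $C=C_0$. Let $x,x'\in B(x_0,\rho)$, $y\in F(x)\cap V$ and $\delta:=|x-x'|$. Then $d_F(x',y)\le\delta\le2\rho$ and $B(x',\delta)\subset B(x_0,\alpha)$. For each $\lambda\ge1$ such that $C(\lambda\delta+J_\mu(\lambda))<\beta$, Proposition 3.1 applies at $(x',y)$ and gives
$$d(y,F(x'))\le C(\lambda\delta+J_\mu(\lambda)).$$
Since $C\omega_\mu(\delta)<\beta$, the infimum of the right side over these $\lambda$ is $C\omega_\mu(\delta)$. □

PROOF OF THEOREM 3.2. We use the notation of Lemma 2.2. Put $\delta:=|x-x'|$, $\tau:=d_F(x',y)\le\delta$ and $r:=2r_0/b$. Then
$$\varepsilon(t)\le b/2\quad\text{for }t>r,\qquad\int_r^\infty\varepsilon(t)\,dt\le(N-1)r_0 .$$
We first find $y_1\in Y$ such that
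$$d_F(x',y_1)\le r,\qquad|y_1-y|\le c\delta+(N-1)\Big(\frac1{ab}+\frac2{b^2}\Big)r_0.\tag{3.2}$$
If $\tau\le r$ we take $y_1=y$, so assume $\tau>r$. All the balls to which we apply Lemma 2.2 lie within distance $(2+2/b)\delta$ of $(x,y)$. They are contained in $W$ if $C$ is large enough.

The Lipschitz function $f(\sigma):=d_F(x+\sigma(x'-x)/\delta,\,y)$ goes from $0$ to $\tau$ on $[0,\delta]$. By (2.1) and Lemma 2.2, $f'\le a+\varepsilon(f)$ almost everywhere on $\{f>0\}$. Integrating from the last point at which $f=r$, we obtain
$$a\delta\ge\int_r^\tau\frac{a\,dt}{a+\varepsilon(t)}\ge\tau-r-\frac{(N-1)r_0}a.\tag{3.3}$$

Next let $g(\rho)$ be the minimum of $d_F(x',\cdot)$ on $B(y,\rho)$, for $0\le\rho\le2\delta/b$. This function is Lipschitzian and $g(0)=\tau$. Suppose $g(\rho)>r$, take a minimizer $\bar y$ and let $\nu\in\mathcal N(x',\bar y)$. Moving from $\bar y$ in the direction of $-\nu_Y$ and using (2.1), we get
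$$g(\rho+h)\le g(\rho)-h|\nu_Y|+O(h^2)\qquad\text{as }h\to0_+ .$$
By Lemma 2.2, $g'\le-b+\varepsilon(g)\le-b/2$ almost everywhere on $\{g>r\}$. Hence $g$ takes the value $r$ at a first point $\rho_1\le2\delta/b$, and
$$\rho_1\le\int_r^\tau\frac{dt}{b-\varepsilon(t)}\le\frac{\tau-r}b+\frac{2(N-1)r_0}{b^2}.$$
In view of (3.3) and $a/b=c$, a minimizer $y_1$ of $d_F(x',\cdot)$ on $B(y,\rho_1)$ satisfies (3.2).

Finally let $\lambda:=\max\{1,c\}$. The numbers $r_0$, $r$ and $C_0(\lambda r+J_\mu(\lambda))$ are at most $C'\Delta$, where $C'$ depends only on $n,m,c$. So for $C$ large enough Proposition 3.1 applies at $(x',y_1)$ and gives $d(y_1,F(x'))\le C'\Delta$. Adding this to (3.2) completes the proof. □

## 4. Optimality of the estimates

Neither the integral condition of Theorem 3.1 nor its modulus can be improved, in the following sense.

**Theorem 4.1.** *Let $v:[1,\infty[\,\to\,]0,\infty[$ be such that $s^mv(s)$ is nonincreasing. There is a closed multimapping $F:X\rightrightarrows Y$, whose values are nonempty compact segments, such that*
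$$\mathcal L^N\{z\in X\times Y:\kappa(z)>s\}\le v(s)\qquad\forall s\ge1$$
*and the following holds.*

*(a) If $J_v(1)<\infty$, then $F(0)$ is a singleton $\{y_0\}$, and for each neighborhood $V$ of $y_0$,*
$$e(F(x)\cap V,F(0))\ge c_0\,\omega_v(|x|)\qquad\text{for all $x$ near }0.$$
*Here $c_0>0$ depends only on $n$ and $m$.*

*(b) If $J_v(1)=\infty$, then $F$ is not lower semicontinuous.*

**Corollary 4.1.** *Let $0<p<\infty$. Every closed $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with $\kappa\in L^p_{\rm loc}$ is lower semicontinuous if and only if $p>n+2m-2$. For such $p$, there is a closed $F$ with $\kappa\in L^p_{\rm loc}$ which, around some point, is not pseudo-Hölder of any order greater than $\gamma(p)$. The second Lorentz index in Corollary 3.2 cannot be increased.*

*Proof.* Sufficiency is Corollary 3.1. For $p\ge p^*$ let $v(s):=s^{-p}(1+\log s)^{-N}$. Since $p^*\ge m$, Theorem 4.1 applies. Since $N\ge2$, the resulting $\kappa$ lies in $L^p_{\rm loc}$.

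If $p=p^*$, then
$$J_v(1)=\int_1^\infty\frac{ds}{s(1+\log s)}=\infty,$$
so $F$ is not lower semicontinuous. This example also serves for all smaller exponents. Moreover $\int_1^\infty(s\,v(s)^{1/p^*})^r\,ds/s$ is finite for every $r>p^*/N$, so $\kappa$ lies locally in $L^{p^*,r}$ for these $r$.

If $p'>p>p^*$, then $J_v(1)$ is finite and $v(s)$ dominates a positive multiple of $s^{-p'}$. Put $q':=p'-m+2$. Distinguishing the cases $\lambda\ge\delta^{-N/q'}$ and $\lambda\le\delta^{-N/q'}$, we see that $\omega_v(\delta)$ dominates a positive multiple of $\delta^{\gamma(p')}$. Now apply (a) and let $p'$ decrease to $p$. □

As is usual for Sobolev embeddings, the examples are built from radial functions. Call *profile* a nonincreasing integrable function $R:[0,\infty[\,\to[0,\infty[$, and put
$$\ell_R(\rho):=\mathcal L^1\{s:R(s)\ge\rho\},\qquad\varphi_R(\rho):=\int_0^\infty(R(s)-\rho)^+ds=\int_\rho^\infty\ell_R .$$
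The function $\varphi_R$ is continuous and nonincreasing on $[0,\infty[$ and vanishes for $\rho\ge R(0)$. Its left derivative at $\rho>0$ is $-\ell_R(\rho)$. With $e_1$ the first basis vector of $Y$, let
$$A_R(s):=\bigcup_{0<\rho\le R(s)}B(0,\rho)\times B(\varphi_R(\rho)e_1,\rho/s)\subset X\times Y .$$

**Lemma 4.1.** *Let $(R_k)$ be a finite or infinite sequence of profiles, and let $x_k\in X$ be such that the balls $B_k:=B(x_k,R_k(0))$ are disjoint. Suppose that $f(x):=\sum_k\varphi_{R_k}(|x-x_k|)$ has a finite supremum $T$. Then*
$$F(x):=\{re_1:f(x)\le r\le T\}$$
*defines a closed multimapping, and for every $s>0$*
$$\{\kappa>s\}\subset\bigcup_k\big((x_k,0)+A_{R_k}(s)\big).$$

*Proof.* The function $f$ is lower semicontinuous. Hence $E:=\{(x,r):f(x)\le r\le T\}$ is closed, and so is $F$.

Suppose $\kappa(x,y)>s$. Let $(\bar x,\bar re_1)$ be the point of $F$ nearest to $(x,y)$, and let $r:=\langle y,e_1\rangle$. Then $(\bar x,\bar r)$ is a point of $E$ nearest to $(x,r)$, and
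$$|x-\bar x|>s|y-\bar re_1|\ge s|r-\bar r|.\tag{4.1}$$
In particular $\bar x\ne x$. So $(x,\bar r)\notin E$, and therefore $0\le f(\bar x)\le\bar r<f(x)$.

It follows that $x$ lies in some $B_k$. So does $\bar x$: otherwise the segment $[x,\bar x]$ would meet the boundary of $B_k$ at a point $\xi$, and $(\xi,\bar r)\in E$ would be nearer to $(x,r)$. Translate so that $x_k=0$, and write $R=R_k$, $\bar\rho=|\bar x|$.

Since $\varphi_R(\bar\rho)<\varphi_R(|x|)$, we have $\bar\rho>|x|$. By radial symmetry, $|x-\bar x|=\bar\rho-|x|$. Also $\bar r=\varphi_R(\bar\rho)$, since otherwise $\bar x$ could be moved towards $x$. Thus $\bar\rho$ minimizes $(\rho-|x|)^2+(\varphi_R(\rho)-r)^2$ on $[|x|,\bar\rho]$. Taking the left derivative at $\bar\rho$, we get
$$0<\bar\rho-|x|\le(\bar r-r)\,\ell_R(\bar\rho).$$
With (4.1) this yields $\ell_R(\bar\rho)>s$, hence $\bar\rho\le R(s)$. By (4.1) we also have $|y-\varphi_R(\bar\rho)e_1|<\bar\rho/s$. So $(x,y)\in A_R(s)$. □

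**Lemma 4.2.** *There is a constant $C_1\ge1$, depending only on $n$ and $m$, with the following property. If $R$ is a profile and $s^2R(s)^N$ is nonincreasing on $[1,\infty[$, then*
$$\mathcal L^N(A_R(s))\le C_1s^{2-m}R(s)^N\qquad\forall s\ge1 .$$

*Proof.* We may assume $R(s)>0$. Let $\rho_j:=2^{-j}R(s)$ for $j\ge0$. If $\sigma\ge s$ and $R(\sigma)\ge\rho_{j+1}$, then $\sigma^2\rho_{j+1}^N\le s^2R(s)^N$. Hence $\ell_R(\rho_{j+1})\le2^{(j+1)N/2}s$.

The part of $A_R(s)$ corresponding to $\rho\in[\rho_{j+1},\rho_j]$ lies in a box. This box has $n$ sides of length $2\rho_j$, $m-1$ sides of length $2\rho_j/s$, and one side of length
$$\varphi_R(\rho_{j+1})-\varphi_R(\rho_j)+2\rho_j/s\le3\cdot2^{(j+1)N/2}s\rho_j .$$
Its measure is at most $3\cdot2^{3N/2}\,2^{-jN/2}s^{2-m}R(s)^N$. Summing over $j$ gives the result. □

PROOF OF THEOREM 4.1. Let $P(s):=(s^{m-2}v(s))^{1/N}$ for $s\ge1$, and $P(s):=P(1)$ for $0\le s<1$. On $[1,\infty[$ the function $s^2P(s)^N=s^mv(s)$ is nonincreasing. So $P$ is nonincreasing and tends to $0$.

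(a) Put $c_0:=C_1^{-1/N}\le1$. Apply Lemma 4.1 with the single profile $R:=c_0P$, centered at $0$. Lemma 4.2 gives the required bound on the measure of $\{\kappa>s\}$. Here $F(0)=\{y_0\}$ with $y_0=\varphi_R(0)e_1$.

Let $0<\delta=|x|\le R(0)$ and $\lambda:=\ell_R(\delta)\ge1$. The point $\varphi_R(\delta)e_1$ belongs to $F(x)$ and tends to $y_0$ as $x\to0$. Its distance to $F(0)$ is
$$\varphi_R(0)-\varphi_R(\delta)=\int_0^\infty\min\{R(s),\delta\}\,ds=\lambda\delta+c_0J_v(\lambda)\ge c_0\,\omega_v(\delta).$$

(b) For $k\ge1$ choose $\varepsilon_k>0$ such that $\varepsilon_kP(1)<2^{-k-2}$ and $C_1\sum_k\varepsilon_k^N\le1$. Since $P$ is not integrable, there is $S_k>1$ such that the profile $R_k:=\varepsilon_kP\,\mathbf 1_{[0,S_k]}$ has integral $1$.

Choose $x_k\in X$ with $|x_k|=2^{-k}$. The balls $B(x_k,R_k(0))$ are disjoint and do not contain $0$. Lemmas 4.1 and 4.2, with $T=1$, provide a closed $F$ such that
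$$\mathcal L^N\{\kappa>s\}\le C_1\sum_k\varepsilon_k^N\,v(s)\le v(s)\qquad\forall s\ge1 .$$
We have $0\in F(0)$, whereas $F(x_k)=\{e_1\}$ for all $k$. □

**Example.** (The error in Theorem 3.2) Given $c,\delta>0$, apply Lemma 4.1 to the profile $R=\delta\,\mathbf 1_{[0,c+1]}$, centered at $0$, and take $W=X\times Y$. Then $\kappa\le c+1$ and $\mu(c)\le\mathcal L^N(A_R(c))=O(\delta^N)$, so that $\Delta=O(\delta)$. For $|x|=\delta$ we have $0\in F(x)$ and $d(0,F(0))=c|x|+\delta$. Thus the error term has the right order. In particular it cannot be replaced by $o(\mu(c)^{1/N})$, even when $\kappa\le c+1$.

**Example.** (Single-valued mappings) The order in Corollary 3.1 is also optimal among continuous mappings. Let $p>p^*$ and $\gamma:=\gamma(p)$. Define $g:[0,\infty[\,\to\mathbb R$ by $g(0)=0$ and $g(2^k)=(-1)^k2^{k\gamma}$ for $k\in\mathbb Z$, with affine interpolation. For $\rho>0$:

- $|g(\rho)|\le\rho^\gamma$;
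- the one-sided derivatives of $g$ at $\rho$ are at most $6\rho^{\gamma-1}$ in absolute value;
- on $[\rho/4,\rho]$, the function $g$ takes every value of modulus at most $(\rho/4)^\gamma$.

The continuous mapping $F(x):=g(|x|)e_1$ is not Hölder at $0$ of any order greater than $\gamma$. We check that $\mu(s)=O(s^{-p})$ when $W$ is the open unit ball of $X\times Y$.

Let $|x|<1$ and $\kappa(x,y)>s\ge8$. Let $(\bar x,g(\bar\rho)e_1)$ be the nearest point of the graph, where $\bar\rho=|\bar x|$, and let $r:=\langle y,e_1\rangle$. By radial symmetry,
$$\big||x|-\bar\rho\big|=|x-\bar x|>s\,|y-g(\bar\rho)e_1| .$$
If $\bar\rho>0$, minimality gives $\big||x|-\bar\rho\big|\le6\bar\rho^{\gamma-1}|r-g(\bar\rho)|$. So in all cases $\bar\rho\le\rho_s:=(6/s)^{1/(1-\gamma)}$.

Moreover $|x|\le Q\bar\rho$, where $Q:=4\cdot2^{1/\gamma}$. Otherwise
$$|r|\le\bar\rho^\gamma+|x|/8\le(|x|/4)^\gamma,$$
so $g(\rho)=r$ for some $\rho\in[|x|/4,|x|]$, and this would give a nearer point of the graph.

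Consequently $|x|\le Q\rho_s$, and $y$ lies within $Q\rho_s/s$ of the segment $[-\rho_s^\gamma,\rho_s^\gamma]e_1$. Since $\rho_s^\gamma=s\rho_s/6$, we obtain $\mu(s)=O(s^{2-m}\rho_s^N)=O(s^{-p})$.

## 5. Related results and open problems

**A.** Passing to $F^{-1}$ exchanges $n$ with $m$, and replaces $\kappa$ by $\kappa':=|\nabla_yd_F|/|\nabla_xd_F|$, again taken to be zero on the graph. Lower semicontinuity of $F^{-1}$ means that $F$ is open. So Corollary 4.1 is also a sharp open mapping theorem: the condition $\kappa'\in L^p_{\rm loc}$ forces a closed $F:\mathbb R^n\rightrightarrows\mathbb R^m$ to be open if and only if $p>2n+m-2$.

**B.** For $m=1$ the threshold $p^*=n$ is Morrey's. The Hölder order, however, is $(p-n)/(p+1)$ instead of $(p-n)/p$, and the endpoint space is $L^{n,\,n/(n+1)}$ instead of $L^{n,1}$. There is no conflict, since our integrals are taken over a neighborhood of the graph rather than over the domain. As $p^*$ grows with both dimensions, no finite exponent can replace the uniform bound of [12] in all Euclidean spaces at once.

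**C.** The factor $2$ in $p^*=n+2(m-1)$ comes from the quadratic term in (2.1). The proximal sprouts of [12] are defined for other norms as well. How does the critical exponent depend on the norm of $X\times Y$?

**D.** The error in Theorem 3.2 has the optimal order for fixed $c$, but we have not determined the best dependence of the constant on $c$. Nor do we know the optimal error under the further assumption $\kappa\le c+\sigma$, as $\sigma\to0$.
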